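# Online Backfitting with Black-Box Regression Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backfitting learns a sum of functions by giving each summand its own regression procedure. We determine when fast rates survive this construction online. Suppose black-box learners have square-loss regrets $R_1,\dots,R_m$ over $T$ rounds, and let $R=\sum_jR_j$. We first combine them into a learner with regret $14R$ against the sum of their classes, for arbitrary bounded classes and arbitrary data. Minimax regret is therefore subadditive up to a constant, with no logarithmic factor. This construction runs exponentially many copies of the learners. For convex classes containing zero, we then show that two copies of each learner give regret $O(\min\{\kappa R,\sqrt{RT}\})$, where $\kappa$ measures the dependence between the learners' i.i.d. inputs. Finally we prove a matching lower bound. For two classes with $R_1\ge R_2\ge256\ln T$, no reduction with $e^{R_2/64}$ copies improves on two copies by more than a constant factor, while $e^{2R_2}$ copies achieve $O(R)$.

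## 1 INTRODUCTION

Backfitting (Friedman and Stuetzle, 1981; Buja et al., 1989) fits a sum $f_1+\dots+f_m$ by training one regression procedure per summand on what the others leave unexplained. Its appeal is modularity. The procedures may use different models, and they may belong to parties who hold different features. In classical smoothness settings, an additive model can also be estimated at the same rate as a single component (Stone, 1985).

On a data stream, the natural module is an online learner for the square loss. Curvature makes its regret small: of order $\log T$ for a parametric class, and about $T^{1/3}$ for Lipschitz functions of one variable. These fast rates matter in applications. For example, regression regret $R$ yields contextual bandit regret of order $\sqrt{TR}$ (Foster and Rakhlin, 2020), so a regression rate of $\sqrt T$ yields only $T^{3/4}$. Yet no general method that we know for adding online learners guarantees regret below order $\sqrt T$. To our knowledge, it has been open whether black-box learners can be added without losing their fast rates.

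We answer this question with three results. Let $R$ be the sum of the learners' regrets.

1. **Fast rates are closed under addition.** A black-box reduction attains regret $14R$ on every stream, without convexity or entropy assumptions. On a stream fixed in advance, $e^{O(R)}$ copies of the learners suffice for regret $O(R)$ (Theorem 5.2).
2. **Two copies suffice for weakly dependent inputs.** With i.i.d. inputs of concurvity $\kappa$ and adversarial labels, the expected regret is $O(\kappa R)$. On arbitrary streams the regret is $O(\sqrt{RT})$ (Theorem 5.4).
3. **Improving on this takes exponentially many copies.** The rate $\min\{\kappa R,\sqrt{RT}\}$ is optimal below an exponential threshold. This holds for two one-dimensional classes and well-specified i.i.d. data, even if the reduction may replay examples (Theorem 6.1).

All of our algorithms train each learner on the ensemble's residual plus a guess at that learner's own component. We call the guess an *anchor*. The different rates come from different ways of producing it.

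## 2 RELATED WORK

Statistical analyses of additive models concern particular estimators and assume that the components are not too dependent. Examples are splines (Stone, 1985), penalized least squares (van de Geer and Muro, 2015) and stochastic gradient descent (Chen and Klusowski, 2024). We assume only a regret bound for each learner.

For linear losses, adding the predictions of online learners adds their regrets (Cutkosky, 2019). Online boosting uses linear-loss learners to compete with the span of a class (Beygelzimer et al., 2015; Noarov and Roth, 2026). These guarantees are of order at least $\sqrt T$ in the worst case. Hu et al. (2017) train square-loss learners on gradients plus a carried residual, and expand the square to turn each learner's guarantee into a correlation bound. We use the same expansion in Lemma 4.2. Their theorems assume a weak learning edge and describe the limit $T\to\infty$.

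The closest setting is that of Collina et al. (2025). Two parties with different features use square-loss learners to compete with the sum of two star-shaped classes. Their protocol also leads the parties to agree, and its regret is sublinear but polynomially larger than $\sqrt T$. They note that a sum may improve on a constant predictor by $\gamma$ while each summand improves by only $O(\gamma^2)$. Nearly collinear pairs also underlie the slow-rate lower bound of Zhang et al. (2017) for separable M-estimators. Our hard distribution has this geometry. We add learners that hide it from every reduction.

Ignoring computation, one can cover a sum by sums of covers. With the bounds of Rakhlin and Sridharan (2014), this preserves the exponent of $T$ for classes of polynomial sequential entropy, but it loses logarithmic factors. Mourtada (2023) proves a comparison principle without such factors for Gaussian log loss on a fixed design. Our inequality allows adversarial designs.

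Several ingredients have precedents. Making experts by simulating a learner goes back to Ben-David et al. (2009), and our random anchors form a fractional cover in the sense of Alon et al. (2021) and Block et al. (2021). Training a predictor on its own samples is called predictive resampling (Fong et al., 2023). Garg et al. (2024) use square-loss oracles to control correlations with residuals. Quadratic surrogates centered at the current prediction appear in MetaGrad (van Erven and Koolen, 2016). Our clipping step is a form of the constraint reduction of Cutkosky and Orabona (2018).

## 3 PRELIMINARIES

For sequences indexed by rounds, write $\langle u,v\rangle=\sum_tu_tv_t$ and $\|u\|^2=\langle u,u\rangle$. We identify a function with its sequence of values on the inputs. Let $\mathrm{clip}_B$ be the projection onto $[-B,B]$.

A *learner* is a deterministic map $\mathcal A(S,x)\in[-1,1]$. Here $x$ is an input and $S$ is a history of examples with targets in $[-1,1]$. The learner has *regret $R$ on $\mathcal F$* if, on every sequence of at most $T$ examples $(x_t,z_t)$, its predictions $a_t$ satisfy
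$$\|a-z\|^2\le\|f-z\|^2+R\qquad\text{for all }f\in\mathcal F. \tag{1}$$
The minimax regret $V_T(\mathcal F)$ is the infimum of the achievable values of $R$. A class is *star-shaped* if $\lambda f\in\mathcal F$ for all $f\in\mathcal F$ and $\lambda\in[0,1]$.

We use the standard guarantee for exponential weights (Cesa-Bianchi and Lugosi, 2006, Section 3.3). A loss $\ell$ is $\eta$-exp-concave if $e^{-\eta\ell}$ is concave. The square loss on $[-1,1]$ has this property with $\eta=1/8$.

**Lemma 3.1.** *Let the losses be $\eta$-exp-concave. Let experts $\omega$ have prior $P$ and cumulative losses $L_t(\omega)$. Predict with the average of the experts under weights proportional to $e^{-\eta L_{t-1}(\omega)}dP(\omega)$, and let $L_t$ be the resulting cumulative loss. Then $Z_t=\mathbb E_Pe^{\eta(L_t-L_t(\omega))}$ is nonincreasing and $Z_0=1$. Hence, for every distribution $Q$,*
$$L_T\le-\tfrac1\eta\ln\mathbb E_Pe^{-\eta L_T(\omega)}\le\mathbb E_QL_T(\omega)+\tfrac1\eta\mathrm{KL}(Q\|P).$$

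### 3.1 Online Backfitting Setup

An input consists of blocks $x=(x^1,\dots,x^m)$, which may overlap or coincide. The class $\mathcal F_j$ contains functions of $x^j$ with values in $[-B_j,B_j]$, where $B_j\le1/2$. The learner $\mathcal A_j$ reads only block $j$ and has regret $R_j>0$ on $\mathcal F_j$. Put
$$R=\sum_jR_j,\qquad\mathcal H=\{f_1+\dots+f_m:f_j\in\mathcal F_j\}.$$

In round $t$, a *reduction* sees $x_t$, predicts $\hat y_t\in[-1,1]$, and then sees $y_t\in[-1,1]$. Its regret against $h\in\mathcal H$ is
$$\mathrm{Reg}(h)=\|\hat y-y\|^2-\|h-y\|^2.$$
The reduction knows the numerical parameters but not the classes. It may randomize, and it may evaluate $\mathcal A_j(S,x)$ at any input and any history of length at most $T$. Histories may contain repeated or invented examples. The reduction *uses $N$ copies* if, in every run and for each $j$, all histories submitted to $\mathcal A_j$ are prefixes of at most $N$ sequences.

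For a distribution over inputs, the *concurvity* is the least $\kappa\in[1,\infty]$ such that
$$\sum_j\mathrm{Var}\,u_j(x^j)\le\kappa\,\mathrm{Var}\Big(\sum_ju_j(x^j)\Big) \tag{2}$$
for all bounded measurable $u_j$. Independent blocks have $\kappa=1$. Two blocks with maximal correlation $\rho$ have $\kappa=1/(1-\rho)$.

## 4 ANCHORED ONLINE LEARNING

The labels carry information about the sum, while each learner's guarantee concerns one summand. We connect the two through the choice of targets.

**Definition 4.1 (Anchored Targets).** Given a gain $K\ge1$, anchors $p_t\in[-K/2,K/2]$ and residuals $r_t\in[-2,2]$, the anchored targets are
$$z_t=\frac{p_t}K+\frac{r_t}4\in[-1,1].$$
Both $p_t$ and $r_t$ may depend on the learner's current prediction.

**Lemma 4.2.** *Train $\mathcal A_j$ on anchored targets, and let $b_t=Ka_t$ be its amplified predictions. Whenever $f/K\in\mathcal F_j$,*
$$2\langle r,f-b\rangle\le4KR_j+\frac4K\big(\|f-p\|^2-\|b-p\|^2\big).$$

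To prove this, apply (1) to the comparator $f/K$. Expanding the squares gives
$$\frac{\|b-p\|^2-\|f-p\|^2}{K^2}+\frac{\langle r,f-b\rangle}{2K}\le R_j,$$
and we multiply by $4K$.

The left side of the lemma is linear in $f-b$, so it can be summed over components. With $K=1$, it is $O(R_j)$ as soon as $\|f-p\|^2=O(R_j)$.

### 4.1 Why Do Good Anchors Exist?

Such an anchor can be guessed without seeing any label. A *self-trained copy* of $\mathcal A_j$ does the following in round $t$. It predicts $a^\circ_{j,t}$ and outputs the anchor $p_{j,t}=\mathrm{clip}_{B_j}(a^\circ_{j,t})$. It then draws a sign $\xi_{j,t}\in\{\pm1\}$ with mean $p_{j,t}$ and trains on $(x_t^j,\xi_{j,t})$.

**Proposition 4.3.** *Fix the inputs, a nonempty set $J$ of indices, and functions $f_j\in\mathcal F_j$ for $j\in J$. Run independent self-trained copies for $j\in J$, and let $P$ be the law of their signs. Put $R_J=\sum_{j\in J}R_j$ and $\Delta=\sum_{j\in J}\|f_j-p_j\|^2$. There is a law $Q$ on the signs with*
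$$\mathbb E_Q\Delta\le R_J,\qquad\mathrm{KL}(Q\|P)\le\tfrac23R_J.$$
*Consequently, $P(\Delta\le2R_J)\ge\frac14e^{-4R_J/3}$.*

The proof is in Appendix A. Under $Q$, the signs are noisy observations of $f_j$. The regret bound then controls both the anchor's error and the cost of changing measure.

## 5 ALGORITHM

Algorithm 1 describes one ensemble. The anchors are specified in the two subsections below.

---

**Algorithm 1: Anchored Backfitting**

**Input:** one copy of each $\mathcal A_j$, gains $K_j\ge1$, and a rule producing anchors with $|p_{j,t}|\le K_j/2$.

For $t=1,\dots,T$:

1. Receive $x_t$ and obtain each learner's prediction $a_{j,t}$.
2. Set $b_{j,t}=K_ja_{j,t}$ and $g_{j,t}=\mathrm{clip}_{B_j}(b_{j,t})$.
3. Predict $\hat y_t=\mathrm{clip}_1\big(\sum_jg_{j,t}\big)$.
4. Receive $y_t$ and set $r_t=y_t-\hat y_t$.
5. Set $r_{j,t}=r_t$ if $r_t(b_{j,t}-g_{j,t})\le0$, and $r_{j,t}=0$ otherwise.
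6. Train learner $j$ on $\big(x_t^j,\ p_{j,t}/K_j+r_{j,t}/4\big)$.

---

**Lemma 5.1.** *Let $h=\sum_jf_j$, where both $f_j$ and $f_j/K_j$ belong to $\mathcal F_j$. On every stream, Algorithm 1 satisfies*
$$\mathrm{Reg}(h)\le\sum_j\Big[4K_jR_j+\frac4{K_j}\big(\|f_j-p_j\|^2-\|b_j-p_j\|^2\big)\Big]-\|h-\hat y\|^2.$$

### 5.1 Random Anchors

A *random ensemble* is Algorithm 1 with all gains equal to one and with anchors supplied by separate self-trained copies. We aggregate random ensembles by exponential weights. Each ensemble computes its residuals from its own predictions.

**Theorem 5.2.** *Let $\delta\in(0,1/e]$.*

*(a) Aggregating over all outcomes of the random ensemble gives a deterministic reduction with $\mathrm{Reg}(h)\le14R$ for every stream and every $h\in\mathcal H$. In particular, for arbitrary classes with values in $[-1/2,1/2]$,*
$$V_T(\mathcal F_1+\dots+\mathcal F_m)\le14\sum_jV_T(\mathcal F_j). \tag{3}$$

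*(b) Aggregate $\lceil4e^{4R/3}\ln(1/\delta)\rceil$ independent random ensembles. For every fixed stream and $h\in\mathcal H$, with probability at least $1-\delta$,*
$$\mathrm{Reg}(h)\le23R+8\ln\big(5\ln(1/\delta)\big).$$

*(c) If $m=2$ and $\mathcal F_1$ is star-shaped, then $\lceil4e^{4R_2/3}\ln(1/\delta)\rceil$ ensembles, in which only the second anchor is random, give the guarantee of (b) with $48R$ in place of $23R$.*

The constant in (3) depends on neither $T$ nor $m$. Some gap between the range of the classes and the range of the labels is necessary, as Appendix E shows. Part (c) says that only the easier of two components has to be guessed. Thus a learner with regret $O(\log T)$ can be added to any learner for a star-shaped class with polynomial overhead.

The proof, in Appendix B, inserts Proposition 4.3 into Lemma 5.1. The same argument handles smooth combinations such as products, gates and logistic links.

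**Proposition 5.3.** *Let $\phi$ map $[-1,1]^m$ into a convex set on which the losses $\ell_t$ are $\eta$-exp-concave. Suppose each $\ell_t\circ\phi$ has partial derivatives bounded by $\Lambda$ and a $\Lambda$-Lipschitz gradient. Then a deterministic reduction has regret at most $(3\Lambda+1/\eta)R$ under these losses against every $\phi(f_1,\dots,f_m)$ with $f_j\in\mathcal F_j$.*

### 5.2 Deterministic Anchors

With star-shaped classes, a large gain reduces the cost of a poor anchor. Anchors equal to zero already give a square-root rate. For a fast rate, we anchor each learner at its own prediction.

One correction is needed. The learners can shift constants among themselves without changing their sum, and (2) does not detect this. We therefore estimate the mean of each component at an independent input, and move it to the first component.

Specifically, predict $0$ in round 1. Afterwards, run two instances of Algorithm 1, one on even rounds and one on odd rounds. In round $t$, let $S_j$ be the active instance's history for learner $j$, and let $G_j(\cdot)=\mathrm{clip}_{B_j}(K_j\mathcal A_j(S_j,\cdot))$. Use the anchors
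$$p_{1,t}=G_1(x_t^1)+\sum_{j\ge2}G_j(x_{t-1}^j),\qquad p_{j,t}=G_j(x_t^j)-G_j(x_{t-1}^j)\quad(j\ge2). \tag{4}$$

**Theorem 5.4.** *Let the classes be star-shaped, with $\sum_jB_j\le1$.*

*(a) With zero anchors and $K_j=\max\{1,B_j\sqrt{T/R_j}\}$, Algorithm 1 satisfies, on every stream and for every $h\in\mathcal H$,*
$$\mathrm{Reg}(h)\le8R+8\sqrt{RT}.$$

*(b) Suppose each $x_t$ is drawn independently of the past from a fixed distribution with concurvity at most $\kappa<\infty$. The label $y_t$ may depend arbitrarily on $x_t$ and the past. Let $h=\sum_jf_j\in\mathcal H$ satisfy $\mathbb Ef_j=0$ for $j\ge2$. With anchors (4) and gains $K_j=4\kappa$,*
$$\mathbb E\,\mathrm{Reg}(h)\le32\kappa R+1.$$

The centering condition is the usual convention for additive models, with the first component carrying the intercept. Part (a) follows the familiar route through linear losses. In part (b), inequality (2) lets the negative term of Lemma 5.1 cancel the entire cost of the anchors. Appendix C has the details.

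**Remark.** Consider univariate Hölder classes of smoothness $s>1/2$. Learners with regret $\tilde O(T^{1/(2s+1)})$ are known (Gaillard and Gerchinovitz, 2015), so part (b) gives $\tilde O(\kappa mT^{1/(2s+1)})$ for the additive model with adversarial labels. If the blocks belong to different parties, each party sends at most two numbers per round, whatever its dimension.

## 6 LOWER BOUND

We now show that Theorem 5.4 is optimal until the number of copies becomes exponential.

**Theorem 6.1.** *Let $m=2$, $B_1=B_2=1/2$, $\kappa\in[1,\infty]$, $T\ge2$, and*
$$256\ln T\le R_2\le R_1\le T.$$
*For every reduction that uses at most $e^{R_2/64}$ copies, there exist:*

- *convex, symmetric, one-dimensional classes $\mathcal F_1,\mathcal F_2$, with learners of regret $R_1,R_2$;*
- *an i.i.d. stream with concurvity at most $\kappa$, whose regression function $h=\mathbb E[y\mid x]$ lies in $\mathcal H$ and has centered components,*

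*such that*
$$\mathbb E\,\mathrm{Reg}(h)\ge\frac1{256}\min\big\{\kappa R_1,\sqrt{R_1T}\big\}.$$

Each class in the proof is determined by a hidden sign function. Its learner imitates a simulator that runs exponential weights over all sign functions, and so knows nothing about the hidden one. The learner uses its knowledge only when the simulator is about to violate the regret bound. The data carry too little information about either class separately to make this happen. Appendix D gives the proof.

Combining the three theorems determines the rate for two classes.

**Corollary 6.2.** *Take the parameters of Theorem 6.1, star-shaped classes, i.i.d. streams of concurvity at most $\kappa$, and comparators with $\mathbb Ef_2=0$. The best expected regret that a reduction with $N$ copies can guarantee is*
$$\begin{cases}\Theta\big(\min\{\kappa R,\sqrt{RT}\}\big)&\text{if }2\le N\le e^{R_2/64},\\[2pt] O(R)&\text{if }N\ge e^{2R_2}.\end{cases}$$
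*For arbitrary streams fixed in advance and all comparators in $\mathcal H$, the same holds with $\kappa=\infty$.*

The first case is Theorems 5.4 and 6.1. For the second, use Theorem 5.2(c) with $\delta=1/T$. It needs at most $10e^{4R_2/3}\ln T\le e^{2R_2}$ copies, and its failure event adds at most $4$ to the expected regret.

The star-shape assumption in Theorem 5.4 cannot be dropped.

**Proposition 6.3.** *Let $T,R_1,R_2$ be as in Theorem 6.1. For every reduction with at most $e^{R_2/64}$ copies, there are singleton classes, learners of regret $R_1,R_2$, and an i.i.d. stream with $\mathbb E\,\mathrm{Reg}(h)\ge T/128-1$.*

**Remark.** The hard learners in Theorem 6.1 can be made minimax optimal up to a constant. On infinitely many extra inputs that the stream never uses, let the functions in $\mathcal F_j$ take arbitrary values of magnitude at most $R_j/(2T)$, and let the learner answer $0$. Its regret is now at most $2R_j$. Random signs on fresh extra inputs show that $V_T(\mathcal F_j)\ge R_j/2$. The new answers reveal nothing, so the lower bound is unchanged.

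## 7 CONCLUSION

Minimax square-loss regret is subadditive up to a universal constant, and a black-box reduction attains this bound. For two star-shaped classes, the optimal rate with subexponentially many copies is $\min\{\kappa R,\sqrt{RT}\}$, and two copies achieve it. The rate drops to $O(R)$ when the logarithm of the number of copies reaches a constant multiple of the smaller regret.

We have not determined that constant, or how the number of copies must grow with $m$. Our lower bound concerns black-box access, so algorithms that exploit the structure of particular classes may do better.

---

**Supplementary Material**

## A Proof of Proposition 4.3

Under $Q$, let all the signs be independent, with $\mathbb E_Q\xi_{j,t}=f_j(x_t^j)$. The prediction $a^\circ_{j,t}$ depends only on earlier signs. Hence, by (1),
$$\mathbb E_Q\|a_j^\circ-f_j\|^2=\mathbb E_Q\big[\|a_j^\circ-\xi_j\|^2-\|f_j-\xi_j\|^2\big]\le R_j.$$
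Clipping does not increase the distance to $f_j$, so $\mathbb E_Q\Delta\le R_J$.

Let $\mathrm{kl}(\mu,\nu)$ be the divergence between signs with means $\mu$ and $\nu$. As a function of $\mu$, it vanishes together with its derivative at $\mu=\nu$, and its second derivative is $1/(1-\mu^2)$. Thus $\mathrm{kl}(\mu,\nu)\le\frac23(\mu-\nu)^2$ for $\mu,\nu\in[-1/2,1/2]$. The chain rule gives
$$\mathrm{KL}(Q\|P)=\sum_{j\in J}\sum_t\mathbb E_Q\,\mathrm{kl}\big(f_j(x_t^j),p_{j,t}\big)\le\tfrac23\mathbb E_Q\Delta\le\tfrac23R_J.$$

Let $E=\{\Delta\le2R_J\}$. Markov's inequality gives $Q(E)\ge1/2$. By data processing,
$$\tfrac23R_J\ge Q(E)\ln\frac1{P(E)}-\ln2\ge\frac12\ln\frac1{P(E)}-\ln2.$$
Rearranging proves the last claim. ∎

## B Proof of Theorem 5.2

### B.1 Proof of Lemma 5.1

Fix a round and omit its index. Put $u=\sum_jg_j$. If $u>1$, then $\hat y=1$ and $r\le0$. The case $u<-1$ is symmetric, so $r(u-\hat y)\le0$ always. Therefore
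$$(\hat y-y)^2-(h-y)^2=2r(h-\hat y)-(h-\hat y)^2\le\sum_j2r(f_j-g_j)-(h-\hat y)^2.$$

We claim that $r(f_j-g_j)\le r_j(f_j-b_j)$. If $r(b_j-g_j)\le0$, then $r_j=r$ and the claim is immediate. Otherwise $b_j$ was clipped, and $r$ has the sign of $b_j-g_j$. Since $|f_j|\le B_j$, the difference $f_j-g_j$ is zero or has the opposite sign. The left side is then nonpositive, and the right side is zero.

Sum over rounds and apply Lemma 4.2 to each learner. ∎

### B.2 Proof of the Theorem

Fix the stream and $h=\sum_jf_j$. Take $J=\{1,\dots,m\}$ in Proposition 4.3. By Lemma 5.1, every outcome of the random ensemble satisfies
$$\mathrm{Reg}(h)\le4R+4\Delta. \tag{5}$$

**(a)** Generate the signs from independent uniform seeds $U_{j,t}\in[0,1]$, setting $\xi_{j,t}=1$ exactly when $U_{j,t}\le(1+p_{j,t})/2$. Each array of seeds defines a deterministic online predictor. Run exponential weights over these predictors with the uniform prior, which does not depend on the stream.

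On the fixed stream, a predictor's loss $L(\xi)$ depends on the seeds only through the signs, whose law is $P$. By Lemma 3.1, the aggregate has loss at most
$$-8\ln\mathbb E_Pe^{-L(\xi)/8}\le\mathbb E_QL(\xi)+8\,\mathrm{KL}(Q\|P).$$
By (5) and Proposition 4.3, its regret is at most $4R+4R+\frac{16}3R\le14R$. Letting each $R_j$ decrease to $V_T(\mathcal F_j)$ gives (3).

**(b)** Let $n$ be the stated number of ensembles. By Proposition 4.3, the probability that none has $\Delta\le2R$ is at most $\exp(-\frac n4e^{-4R/3})\le\delta$. An ensemble with $\Delta\le2R$ has regret at most $12R$, by (5). Aggregation adds at most
$$8\ln n\le\tfrac{32}3R+8\ln\big(5\ln(1/\delta)\big).$$

**(c)** In each ensemble, take $K_1=12$ and $p_1=g_1$. Take $K_2=1$ and let a self-trained copy supply $p_2$. Since $B_1+B_2\le1$, we have $\hat y=g_1+g_2$, and so
$$f_1-p_1=(h-\hat y)-(f_2-p_2)+(g_2-p_2).$$
Also $\|g_2-p_2\|\le\|b_2-p_2\|$, because $|p_{2,t}|\le B_2$. Hence
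$$\tfrac13\|f_1-p_1\|^2\le\|h-\hat y\|^2+\|f_2-p_2\|^2+\|b_2-p_2\|^2.$$
Lemma 5.1 now gives
$$\mathrm{Reg}(h)\le48R_1+4R_2+5\|f_2-p_2\|^2.$$
Repeat the argument of (b) with $J=\{2\}$. With probability at least $1-\delta$, the aggregate has regret at most $48R_1+25R_2+8\ln(5\ln(1/\delta))$. ∎

### B.3 Proof of Proposition 5.3

Write $\psi_t=\ell_t\circ\phi$ and $a_t=(a_{1,t},\dots,a_{m,t})$. An ensemble predicts $\phi(a_t)$. It trains learner $j$ with gain one, a self-trained anchor, and residual $r_{j,t}=-2\partial_j\psi_t(a_t)/\Lambda$.

Let $\Gamma=\sum_j\|a_j-p_j\|^2$, and let $\mathbf f_t$ be the vector of comparator values in round $t$. Lemma 4.2 gives
$$\sum_t\nabla\psi_t(a_t)\cdot(a_t-\mathbf f_t)\le\Lambda(R+\Delta-\Gamma).$$
By smoothness, $\sum_t[\psi_t(a_t)-\psi_t(\mathbf f_t)]$ exceeds the left side by at most $\frac\Lambda2\sum_j\|a_j-f_j\|^2\le\Lambda(\Gamma+\Delta)$. The ensemble's regret is thus at most $\Lambda R+2\Lambda\Delta$. Aggregating as in part (a) gives regret at most $3\Lambda R+2R/(3\eta)$. ∎

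## C Proof of Theorem 5.4

**(a)** With zero anchors, Lemma 5.1 bounds the regret by
$$\sum_j\Big(4K_jR_j+\frac{4B_j^2T}{K_j}\Big)\le8\sum_j\max\big\{R_j,B_j\sqrt{R_jT}\big\}\le8R+8\sqrt{RT}.$$

**(b)** The anchors (4) have magnitude at most $1\le K_j/2$, so they are admissible. Since $\sum_jB_j\le1$, the clipping in step 3 has no effect.

Fix $t\ge2$ and condition on everything through round $t-2$. The functions $G_j$ are then fixed, while $x_{t-1}$ and $x_t$ are independent draws. Put
$$\mu_j=\mathbb EG_j,\qquad e_j=f_j-G_j,\qquad e=\sum_je_j.$$
Then $e(x_t)=h(x_t)-\hat y_t$.

Write $p_{j,t}=G_j(x_t^j)+d_j$, where $d_j$ depends only on $x_{t-1}$. The means of these offsets are $\bar d_1=\sum_{j\ge2}\mu_j$ and $\bar d_j=-\mu_j$ for $j\ge2$. The quantity
$$W_j=\big(f_j(x_t^j)-p_{j,t}\big)^2-\big(b_{j,t}-p_{j,t}\big)^2$$
is affine in $d_j$, with coefficients that depend only on $x_t$. By independence, replacing $d_j$ with $\bar d_j$ does not change its expectation. We make this replacement and then drop the negative square, which gives
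$$\mathbb EW_j\le\mathrm{Var}(e_j)+(\mathbb Ee_j-\bar d_j)^2.$$

For $j\ge2$, centering gives $\mathbb Ee_j=\bar d_j$. For $j=1$, it gives $\mathbb Ee_1-\bar d_1=\mathbb Ee$. By (2),
$$\sum_j\mathbb EW_j\le\kappa\,\mathrm{Var}(e)+(\mathbb Ee)^2\le\kappa\,\mathbb Ee^2.$$

Since $4/K_j=1/\kappa$, the terms of Lemma 5.1 that belong to round $t$ have nonpositive total expectation. Each instance therefore has expected regret at most $16\kappa R$ on its own rounds. The first round adds at most $1$. ∎

## D Proof of Theorem 6.1

### D.1 The Distribution

Set
$$M=T^5,\qquad\beta=\sqrt{\frac{R_1}{64T}}\le\frac18,\qquad1-\rho=\max\{1/\kappa,\,2\beta\}.$$
Each block takes values in $[M]\times\{\pm1\}$. For $\tau\in\{\pm1\}^M$, define $\sigma_\tau(i,s)=s\,\tau(i)$. Draw $\tau_1,\tau_2$ independently and uniformly, and let
$$\mathcal F_j=\{\alpha\sigma_{\tau_j}:|\alpha|\le1/2\}.$$

In each round, draw $(v_1,v_2,y)\in\{\pm1\}^3$ with probability
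$$\tfrac18\,(1+\rho v_1v_2+\beta yv_1).$$
This is a distribution because $\beta\le1-\rho$. Independently draw uniform indices $i^1,i^2\in[M]$, and set $x^j=(i^j,s^j)$ with $s^j=v_j\tau_j(i^j)$. Then $\sigma_{\tau_j}(x^j)=v_j$.

For fixed $\tau_1,\tau_2$, the stream is i.i.d. Its regression function is
$$h(x)=\frac{\beta v_1}{1+\rho v_1v_2}=\frac{\beta}{1-\rho^2}\,(v_1-\rho v_2).$$
Both coefficients have magnitude at most $\beta/(1-\rho)\le1/2$. So $h\in\mathcal H$, and its components are centered. Since $\mathbb Eyv_1=\beta$ and $\mathbb Eyv_2=0$,
$$\mathbb E(h-y)^2=1-\mathbb E[hy]=1-\frac{\beta^2}{1-\rho^2}. \tag{6}$$

The input has density $1+\rho v_1v_2$ relative to the uniform law. For centered functions $u_1,u_2$ of the two blocks, it follows that
$$|\mathbb Eu_1u_2|=\rho\,|\mathbb Eu_1v_1|\,|\mathbb Eu_2v_2|\le\tfrac\rho2\,(\mathbb Eu_1^2+\mathbb Eu_2^2).$$
The concurvity is therefore at most $1/(1-\rho)\le\kappa$.

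### D.2 The Learners

Let $\mathcal G=\{k/(2T):k=-T,\dots,T\}$. Rounding $\alpha$ to $\mathcal G$ changes the loss of $\alpha\sigma_\tau$ by at most $1$ on any history of length at most $T$.

The *simulator* runs exponential weights over the functions $\alpha\sigma_\tau$, with $(\alpha,\tau)$ uniform on $\mathcal G\times\{\pm1\}^M$. It does not depend on $\tau_1$ or $\tau_2$. For a history $S$, let $D_j(S)$ be the simulator's loss on $S$ minus the least loss in $\mathcal F_j$. Call $S$ an *alarm for $j$* if $D_j(S)>R_j/2$.

The learner $\mathcal A_j$ answers as the simulator does until some prefix of its history is an alarm. From then on, it runs a fresh copy of exponential weights over $\{\alpha\sigma_{\tau_j}:\alpha\in\mathcal G\}$. One round adds at most $4$ to $D_j$. So on every sequence the regret of $\mathcal A_j$ is at most
$$R_j/2+4+8\ln(2T+1)+1\le R_j,$$
as required.

Now fix $S$ and let $\tau_j$ be uniform. Bounding the maximum over $\mathcal G$ by a sum and using $Z_t\le1$ from Lemma 3.1, we get
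$$\mathbb E\,e^{D_j(S)/8}\le e^{1/8}(2T+1)\le4T.$$
By Markov's inequality,
$$\Pr(S\text{ is an alarm for }j)\le4Te^{-R_j/16}. \tag{7}$$

### D.3 Alarms Are Unlikely

In the *simulated run*, the reduction receives the same stream and random seed, but the simulator answers all its queries. Let $E_j$ be the event that, in this run, some history submitted to learner $j$ has a prefix that is an alarm for $j$. Outside $E_1\cup E_2$, the real and simulated runs coincide, by induction over the queries.

The simulated run is a function of the stream and the seed. It involves at most $NT$ nonempty prefixes for each learner, where $N\le e^{R_2/64}$.

With probability at least $1-T^2/M=1-T^{-3}$, the $T$ indices within each block are distinct. Condition on any such indices and on the seed. The event $E_j$ is then determined by
$$Y_j=\big(\tau_j,\ (s_t^1,s_t^2,y_t)_{t\le T}\big).$$
Let $P_0$ be the uniform law on such tuples. Under $P_0$, the vector $\tau_j$ is independent of the simulated run. So (7) and a union bound give
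$$P_0(E_j)\le4NT^2e^{-R_j/16}.$$

We compare $P_0$ with the true laws. In $Y_2$, each sign $s_t^1$ is masked by its own coordinate of $\tau_1$, and the pairs $(v_{2,t},y_t)$ are uniform. Thus $Y_2$ has law $P_0$. Using $e^{-R_2/64}\le T^{-4}$,
$$\Pr(E_2)\le4T^2e^{-3R_2/64}\le T^{-3}.$$

In $Y_1$, the signs $s_t^2$ are masked by $\tau_2$. The density of $Y_1$ relative to $P_0$ is therefore
$$\mathcal L=\prod_t\big(1+\beta\,y_t\,s_t^1\,\tau_1(i_t^1)\big). \tag{8}$$
Its second moment is $\mathbb E_{P_0}\mathcal L^2=(1+\beta^2)^T\le e^{R_1/64}$. By Cauchy–Schwarz,
$$\Pr(E_1)\le\big(4NT^2e^{-R_1/16}e^{R_1/64}\big)^{1/2}\le2Te^{-R_1/64}\le2T^{-3}.$$

### D.4 The Regret

Keep the same conditioning, and average over $\tau_1,\tau_2$. All the observed signs $s_t^j$ are then uniform and independent of all the labels. Hence the simulated prediction in round $t$ is independent of the uniform sign $y_t$, and its expected loss is at least $1$.

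The real loss differs from the simulated loss by at most $4$, and only on $E_1\cup E_2$. Removing the conditioning, we obtain for every $t$
$$\mathbb E(\hat y_t-y_t)^2\ge(1-T^{-3})(1-12T^{-3})\ge1-1/T.$$
Here we used that the hypotheses force $T>100$. Together with (6), this gives
$$\mathbb E\,\mathrm{Reg}(h)\ge\frac{T\beta^2}{1-\rho^2}-1. \tag{9}$$

Since $1-\rho^2\le2(1-\rho)$, the right side is at least
$$\min\Big\{\frac{\kappa R_1}{128},\frac{\sqrt{R_1T}}{32}\Big\}-1\ge\frac1{256}\min\big\{\kappa R_1,\sqrt{R_1T}\big\}.$$
The last step uses $\min\{\kappa R_1,\sqrt{R_1T}\}\ge R_1\ge256$. The bound holds on average over $(\tau_1,\tau_2)$, so it holds for some fixed pair. ∎

### D.5 Proof of Proposition 6.3

Use the distribution of Section D.1 with $\beta=1/64$ and $\rho=\sqrt{31/32}$. Then $\beta\le1-\rho$, and $h=\alpha_1v_1+\alpha_2v_2$ with $\alpha_1=1/2$ and $\alpha_2=-\rho/2$.

Let $\mathcal F_j=\{\alpha_j\sigma_{\tau_j}\}$. The simulator for $j$ now runs exponential weights over $\alpha_j\sigma_\tau$ with $\tau$ uniform. After an alarm, the learner predicts with the single function in its class. Its regret is at most $R_j/2+4\le R_j$.

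On the first visit to an index, the simulator predicts $0$. If the target is $z$, the quantity $Z_t$ of Lemma 3.1 is multiplied by
$$e^{-\alpha_j^2/8}\cosh(\alpha_jz/4)\le e^{-3\alpha_j^2/32}.$$
In other rounds it does not increase. So if a fixed history $S$ contains $k$ distinct indices and $\tau_1$ is uniform, then $\mathbb Ee^{D_1(S)/8}\le e^{-3k/128}$.

Condition on the seed and on a stream with distinct indices. By (8), the coordinates of $\tau_1$ remain independent, and each takes either value with probability at most $(1+\beta)/2$. Since $D_1(S)$ depends on only $k$ coordinates, the conditional expectation of $e^{D_1(S)/8}$ is at most
$$(1+\beta)^ke^{-3k/128}\le1.$$
The vector $\tau_2$ remains uniform, so the conditional expectation of $e^{D_2(S)/8}$ is also at most $1$.

Markov's inequality and a union bound give $\Pr(E_j)\le NTe^{-R_j/16}\le T^{-3}$. The derivation of (9) now applies, and $\beta^2/(1-\rho^2)=1/128$. ∎

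## E Counterexample without a Range Gap

Inequality (3) fails for every constant if the classes may reach the boundary of the label range. Fix $\epsilon\in(0,1)$. Let $\mathcal F_1$ contain all functions $\mathbb N\to[1-\epsilon,1]$, and let $\mathcal F_2=-\mathcal F_1$.

Against $\mathcal F_1$, the constant prediction $1-\epsilon$ has no positive regret on targets below $1-\epsilon$. On any other target in $[-1,1]$, its regret is at most $\epsilon^2$. By symmetry, $V_T(\mathcal F_j)\le\epsilon^2T$ for both classes.

The sum contains every function $\mathbb N\to[-\epsilon,\epsilon]$. On distinct inputs with independent uniform signs as labels, any learner has expected loss at least $T$, while the best comparator has loss $(1-\epsilon)^2T$. Hence $V_T(\mathcal F_1+\mathcal F_2)\ge\epsilon T$, which is at least $1/(2\epsilon)$ times $V_T(\mathcal F_1)+V_T(\mathcal F_2)$.
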